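\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\title{Stochastic Zeroth-order Nonconvex Functional Constrained Optimization: Minimax Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
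We consider smooth nonconvex optimization in $\R^n$ with $m$ constraints, where the objective and each constraint are observed only through noisy evaluations. The goal is a point with stationarity residual $\epsilon$ and with feasibility and complementarity residuals $\delta\in[\epsilon^2,\epsilon]$. If a sample can be evaluated at four or more points, we show that the minimax number of evaluations in high dimension is
\[
\tilde\Theta\Big(\frac{m}{\epsilon\delta^2}+\frac{n}{\epsilon^3}\min\Big\{m,\frac{\epsilon}{\delta}\Big\}\Big).
\]
Thus the cost $mn$ of estimating every constraint gradient is unavoidable up to $m=\epsilon/\delta$, and can be avoided beyond that point. For the usual choice $\delta=\epsilon$ the complexity is $\tilde\Theta((m+n)/\epsilon^3)$. With two evaluations per sample it is $\tilde\Theta(m/(\epsilon\delta^2)+n/\epsilon^4)$. Our algorithm extrapolates the Lagrange multipliers at many scales at once, which bounds their quadratic variation by $\tO(1/\delta)$. Our lower bounds apply to all randomized algorithms.
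\end{abstract}

\section{Introduction}\label{sec:intro}
We determine how many noisy function evaluations are needed to find an approximate first-order point of
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f_0(x)\quad\text{such that}\quad f_i(x)\le 0,\quad i\in\{1,\dots,m\}.
\end{equation}
Here $X\subseteq\R^n$ is a known closed convex set, and the functions $f_i(x)=\E[F_i(x,\xi)]$ are smooth and possibly nonconvex. One evaluation returns one number $F_i(x,\xi)$.

\citet{NB} began the non-asymptotic study of this model. If $\epsilon$ denotes the norm of the stationarity residual, their bound for nonconvex problems is $\cO((m+1)n/\epsilon^6)$. They attribute the factor $(m+1)n$ to the estimation of $m+1$ gradients in dimension $n$, and they leave lower bounds open.

It is not clear whether this factor is necessary. A descent step uses only one vector, the gradient of the Lagrangian. However, the fastest methods update an old gradient estimate instead of computing a new one, and the old estimate is useless once the multipliers have moved to other constraints. The question is therefore how much a problem can force the multipliers to move. We answer it up to logarithmic factors.

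\subsection{Motivating application}
Suppose a simulated system must meet a service requirement for each of $m$ scenarios or user groups, and each requirement needs its own simulation runs. Fixing the random seed lets one evaluate the same sample at several parameter values. With a thousand parameters and a thousand requirements, one finite-difference sample of the Jacobian costs a million runs. Our results say when such samples can be avoided, and how this depends on the precision demanded of the constraints.

\subsection{Related works}
Without constraints, $\cO(n/\epsilon^4)$ evaluations suffice with two points per sample \citep{GL}, and $\cO(n/\epsilon^3)$ suffice with recursive variance reduction \citep{Fang}. The exponents of $\epsilon$ match the first-order lower bounds of \citet{Arj}. Lower bounds in which dimension and accuracy multiply are recent \citep{Zhang,XY}. In particular, \citet{XY} prove an $\Omega(n/\epsilon^4)$ bound when the mean is smooth and the sample functions are only required to be Lipschitz. These lower bounds involve no functional constraints.

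With stochastic constraints and a first-order oracle, \citet{BDL} obtain $\cO(\epsilon^{-6})$ samples, and \citet{Li} and \citet{AW} obtain $\tO(\epsilon^{-5})$. \citet{Cui} reach $\cO(\epsilon^{-3})$ for equality constraints with Lipschitz Hessians and a uniformly full-rank Jacobian. See \citet{CGR} for a current review. The oracle in these works returns a sample of the whole Jacobian, which costs about $mn$ evaluations by finite differences.

In the zeroth-order setting, \citet{JGL} give a min-max method for nonconvex problems, \citet{SGG} subsample many noiseless constraints, and \citet{AGD} prove upper and lower bounds for convex problems. For convex problems it is also known that sampling constraints by their weights can make the cost of $m$ additive \citep{CHW,Soma}. We know of no earlier result that gives the joint dependence on $m$, $n$ and the accuracy for~\eqref{eq:problem}.

\subsection{Methodology and Main Contributions}
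Let $\epsilon$ be the tolerance for stationarity, and $\delta$ the tolerance for feasibility and complementarity.
\begin{itemize}
\item In Theorem~\ref{thm:upper}, we give a single-loop method whose normalized multipliers have quadratic variation $\tO(1/\delta)$ in the $\ell_1$ norm, for any number of constraints. This lets us track the Lagrangian gradient without tracking the Jacobian. No constraint qualification is needed.
\item In Theorem~\ref{thm:lower}, we prove matching lower bounds for every $m\ge1$ and every $\delta\in[\epsilon^2,\epsilon]$, in dimension $n\gtrsim\epsilon^{-2}\log(m/\epsilon)$. They include the bound $\Omega(mn/\epsilon^3)$ for $m\le\epsilon/\delta$.
\end{itemize}
Table~\ref{tab:rates} shows the two ends of the range of $\delta$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Feedback & $\delta=\epsilon$ & $\delta=\epsilon^2$\\
\midrule
Two-point & $m\epsilon^{-3}+n\epsilon^{-4}$ & $m\epsilon^{-5}+n\epsilon^{-4}$\\
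Multi-point & $(m+n)\epsilon^{-3}$ & $m\epsilon^{-5}+\min\{mn\epsilon^{-3},\,n\epsilon^{-4}\}$\\
\bottomrule
\end{tabular}
\caption{Minimax complexity up to logarithms. The first column is the usual $\epsilon$-KKT criterion. The second corresponds to the criterion of \citet{NB}, whose bound is $(m+1)n\epsilon^{-6}$.}
\label{tab:rates}
\end{table}

Several of our tools are known. The algorithm uses exponential penalties \citep{TB}, recursive estimates of constraint values \citep{LX}, sampling from the difference of two weight vectors \citep{CJST}, and a tree of gradient estimates in the spirit of \citet{AFKT}. Guarantees of Fritz John type without a constraint qualification appear in \citet{JG}. The lower bound uses a chain in the style of \citet{CDHS}, Gaussian linear noise as in \citet{DJWW}, and the bandit argument of \citet{Auer}. Its division into a hidden chain and a separate block in which a direction must be estimated appears in \citet{XY}. The new ingredients are the multiscale penalty~\eqref{eq:W}, and a clock coordinate that hands successive links of the chain to different constraints.

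\section{Preliminaries and Methodology}\label{sec:prelim}
\textbf{Notations:} We write $[m]=\{1,\dots,m\}$ and $f=(f_0,\dots,f_m)$. The norm $\|\cdot\|$ is Euclidean and $N_X(x)$ is the normal cone. For $p\in\R^{m+1}_+$ we put $\nabla\cL(x,p)=\sum_{i=0}^m p_i\nabla f_i(x)$. The notation $\tO$ hides powers of the logarithms of $m$, $1/\delta$ and the inverse failure probability.

\begin{assumption}\label{as:oracle}
For each $i$ and $\xi$, both $F_i(\cdot,\xi)$ and its gradient are $1$-Lipschitz on $\R^n$. For each $i$ and $x$, the variance of $F_i(x,\xi)$ is at most $1$.
\end{assumption}
\begin{assumption}\label{as:start}
A feasible point $x_0$ is known, and $f_0(x_0)-\inf_Xf_0\le1$.
\end{assumption}
Other constants reduce to these by dividing all functions by a common factor. We consider two forms of access, and in both we count scalar evaluations.
\begin{itemize}
\item Under \emph{two-point feedback}, a call specifies $(i,x,x')$ and returns $F_i(x,\xi)$ and $F_i(x',\xi)$ for a fresh sample $\xi$.
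\item Under \emph{multi-point feedback}, a call evaluates any $F_i$ at any point, with a fresh sample or with any sample used before. Our algorithm evaluates each sample at most four times.
\end{itemize}

The \emph{quadratic variation} of a finite sequence $(p_t)$ is
\[
\cV=\max_{t_0<t_1<\dots<t_k}\ \sum_{l=1}^{k}\|p_{t_l}-p_{t_{l-1}}\|_1^2 .
\]
It controls the cost of following the Lagrangian gradient.

\begin{lemma}\label{lem:track}
Let Assumption~\ref{as:oracle} hold, and let $\epsilon\le1\le\Lambda$. Suppose that at most $T$ pairs $(x_t,p_t)$ are presented one at a time, possibly adaptively, where each $p_t$ is a probability vector. There is a procedure that answers with vectors $v_t$ such that, with probability at least $1-Te^{-\Lambda}$, we have $\|v_t-\nabla\cL(x_t,p_t)\|\le\epsilon/10$ for all $t$. It uses
\[
\tO\Big(\frac{\Lambda n}{\epsilon^2}\Big(1+\omega\sum_t\|x_{t+1}-x_t\|+\cV\Big)\Big)
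\]
evaluations, where $\omega=1$ under multi-point feedback and $\omega=1/\epsilon$ under two-point feedback.
\end{lemma}

\subsection{Algorithmic Methodology}
The algorithm keeps an estimate $a\in\R^{m+1}$ of $f(x)$. Given $\tau>0$, define weights $\pi=\pi(a)$ by $\pi_0=1$ and $\pi_i=e^{a_i/\tau}/m$ for $i\in[m]$. The algorithm also stores $J$ earlier weight vectors $\bar\pi^1,\dots,\bar\pi^J$, called \emph{anchors}. Its merit function is
\begin{equation}\label{eq:W}
W(a)=a_0+\tau\sum_{i=1}^m\Big[\pi_i+\frac1{6J}\sum_{j=1}^J\phi(\pi_i,\bar\pi^j_i)\Big],
\qquad \phi(r,\bar r)=\frac{(r-\bar r)^2}{r+\bar r}.
\end{equation}
Without the anchor terms this is the exponential penalty. Put $\chi(r,\bar r)=r\,\partial_r\phi(r,\bar r)$. The multipliers $q=\nabla W(a)$ are
\begin{equation}\label{eq:q}
q_0=1,\qquad q_i=\pi_i+\frac1{6J}\sum_{j=1}^J\chi(\pi_i,\bar\pi^j_i).
\end{equation}
Since $\chi(r,\bar r)$ has the sign of $r-\bar r$, formula~\eqref{eq:q} extrapolates each weight away from its past values.

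\begin{lemma}\label{lem:phi}
For $r,\bar r>0$ we have $|\partial_r\chi|\le3$ and $|\chi|\le3\min\{r,|r-\bar r|\}$. Hence $\pi_i/2\le q_i\le3\pi_i/2$ and $\partial_{a_i}^2W\le3\pi_i/(2\tau)$.
\end{lemma}

\begin{algorithm}[t]
\caption{Stochastic Zeroth-Order Multiscale Extrapolation (\texttt{SZO-MulEx})}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $\epsilon$, and parameters $\tau,h,T,J,\Lambda,S$, with $1/h$ an integer.
\For{$t=0,\dots,T-1$}
\If{$th$ is an integer}
\State Estimate $f(x_t)$ by $\tilde a$, with accuracy $\tau$ and failure probability $e^{-\Lambda}$ per coordinate.
\State If $t=0$, set $a_0\gets\tilde a$ and $\bar\pi^j\gets\pi(\tilde a)$ for all $j$. In all cases set $\Delta\gets h(\tilde a-a_t)$.
\EndIf
\State $\pi_t\gets\pi(a_t)$. For each $j$ with $\|\pi_t-\bar\pi^j\|_1>2^{-j}\|\pi_t\|_1$, \emph{reset} $\bar\pi^j\gets\pi_t$.
\State $q_t\gets\nabla W(a_t)$ and $p_t\gets q_t/\|q_t\|_1$. Obtain an estimate $v_t$ of $\nabla\cL(x_t,p_t)$.
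\State Choose $x_{t+1}\in\arg\min\{\langle v_t,x\rangle:x\in X,\ \|x-x_t\|\le h\}$.
\State \textbf{if} $\langle v_t,x_t-x_{t+1}\rangle\le\epsilon h/2$ \textbf{then return} $(x_{t+1},p_t)$.
\State $a_{t+1,i}\gets a_{t,i}+\Delta_i+\frac1S\sum_{l=1}^S\big[F_i(x_{t+1},\xi_{i,l})-F_i(x_t,\xi_{i,l})\big]$ for $0\le i\le m$, with fresh $\xi_{i,l}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}, in which a subscript $t$ denotes time. Its steps play the following roles.
\begin{itemize}
\item Steps 3, 4 and 9 keep $a_t$ within $3\tau$ of $f(x_t)$. Step 3 uses the median of means (Lemma~\ref{lem:mom}). Its correction is spread over the next $1/h$ iterations, so the weights never jump.
\item Step 5 turns movement of the weights into progress. Resetting anchor $j$ lowers $W$ by at least $\tau4^{-j}/(18J)$. Since $W$ can fall by only a constant in total, there are few resets at every scale.
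\item Step 6 applies Lemma~\ref{lem:track} to $(x_t,p_t)$. The exception is multi-point feedback with $m\le\epsilon/\delta$. In that case we apply the lemma to each $f_i$ separately, with a constant weight vector, and average the $m+1$ estimates with weights $p_t$.
\end{itemize}

\section{Main results}\label{sec:main}
\begin{definition}\label{def:fj}
For $x\in X$ and $p\in\R^{m+1}_+$, consider the conditions
\[
\operatorname{dist}\big(-\nabla\cL(x,p),N_X(x)\big)\le\epsilon,\qquad
\max_{i\in[m]}f_i(x)\le\delta,\qquad \sum_{i=1}^mp_i|f_i(x)|\le\delta .
\]
We call $x$ an $(\epsilon,\delta)$-Fritz John (FJ) point if they hold for some $p$ with $\|p\|_1=1$. We call it an $(\epsilon,\delta)$-KKT point if they hold for some $p$ with $p_0=1$.
\end{definition}
Every such KKT point is an FJ point. The converse needs a constraint qualification, and we use a uniform version of the Mangasarian--Fromovitz condition.
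\begin{definition}\label{def:reg}
Let $\kappa\in(0,1]$. Problem~\eqref{eq:problem} is $\kappa$-regular if $\max_{i\in[m]}f_i(x_0)\le-\kappa$ and the following holds. For each $x\in X$ with $\max_{i\in[m]}f_i(x)\le\kappa$, there is $x'\in X$ with $\|x'-x\|\le1$ and $f_i(x)+\langle\nabla f_i(x),x'-x\rangle\le-\kappa$ for all $i\in[m]$.
\end{definition}
Our bounds are stated in terms of
\[
\mathsf C=\frac{m}{\epsilon\delta^2}+
\begin{cases}
n\epsilon^{-3}\min\{m,\epsilon/\delta\}&\text{under multi-point feedback},\\
n\epsilon^{-2}\max\{\epsilon^{-2},\delta^{-1}\}&\text{under two-point feedback}.
\end{cases}
\]

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:oracle} and~\ref{as:start} hold, and let $0<\delta\le\epsilon\le1$ and $\beta\in(0,1)$. Set
\begin{gather*}
\tau=\frac{\delta}{100\log(3m/\delta)},\qquad \frac1h=\Big\lceil\frac{100}{\epsilon\tau}\Big\rceil,\qquad T=\Big\lceil\frac{25}{\epsilon h}\Big\rceil,\\
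J=\lceil\log_2T\rceil,\qquad \Lambda=\log\frac{5(m+1)T}{\beta},\qquad S=\Big\lceil\frac{2\Lambda h}{\tau^2}\Big\rceil .
\end{gather*}
With probability at least $1-\beta$, Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-FJ point, the sequence $(p_t)$ has quadratic variation $\tO(1/\delta)$, and the number of evaluations is $\tO(\mathsf C)$.
\end{theorem}
Aborting the run when this budget is exceeded makes the bound on the cost deterministic.

\begin{remark}
If stochastic gradients are available, one can use $\nabla F_i$ in place of the estimator~\eqref{eq:ghat}, which removes the factor $n$ from Lemma~\ref{lem:track}. For $\delta=\epsilon$ the method then uses $\tO(\epsilon^{-3})$ values of each function, and only $\tO(\epsilon^{-3})$ gradients of individual functions in total.
\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\epsilon_0,\kappa_0>0$ with the following property. Let $m\ge1$, $\epsilon\le\epsilon_0$, $\epsilon^2\le\delta\le\epsilon$ and $n\ge C\epsilon^{-2}\log(m/\epsilon)$. Under either form of feedback, consider any randomized algorithm that makes at most $c\,\mathsf C$ evaluations. Then there is a $\kappa_0$-regular problem satisfying Assumptions~\ref{as:oracle} and~\ref{as:start} on which, with probability greater than $1/2$, the output is not within distance $\epsilon$ of any $(\epsilon,\delta)$-FJ point. One may take either $X=\R^n$ or a compact convex $X$.
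\end{theorem}

\begin{remark}
The threshold $m=\epsilon/\delta$ has a simple origin. A path of length $1/\epsilon$ is divided into stages of length $D$. In each stage a different constraint is active, and its gradient costs $n/\epsilon^2$ evaluations to learn. Smooth noise needs unit distance to decorrelate before a constraint can be used again, which requires $D\gtrsim1/m$. A constraint must also rise by more than $\delta$ to become active, with slope $\cO(\epsilon)$ so that it creates no approximate KKT point. This requires $D\gtrsim\delta/\epsilon$.
\end{remark}

\subsection{Detailed Comparison to \citet{NB}}
That paper seeks an output $\hat x$ for which there are an exactly feasible $\bar x$ and multipliers $p$ with $p_0=1$ such that, up to constant factors,
\begin{equation}\label{eq:NB}
\E\|\hat x-\bar x\|^2\le\varepsilon,\qquad
\E\sum_{i=1}^mp_i|f_i(\bar x)|\le\varepsilon,\qquad
\E\operatorname{dist}\big(-\nabla\cL(\bar x,p),N_X(\bar x)\big)^2\le\varepsilon .
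\end{equation}
It states the bound $\cO((m+1)n\varepsilon^{-3})$ under two-point feedback.

\begin{proposition}\label{prop:kkt}
Fix $\kappa\le\kappa_0$ and consider $\kappa$-regular problems satisfying Assumptions~\ref{as:oracle} and~\ref{as:start}. The implied constants below may depend on $\kappa$.
\begin{itemize}
\item[(a)] In the range of Theorem~\ref{thm:lower}, the complexity of finding an $(\epsilon,\delta)$-KKT point is $\tilde\Theta(\mathsf C)$. The point can be taken exactly feasible.
\item[(b)] For small $\varepsilon$ and $n\ge C\varepsilon^{-1}\log(m/\varepsilon)$, the complexity of achieving~\eqref{eq:NB} is $\tilde\Theta(m\varepsilon^{-5/2}+n\varepsilon^{-2})$ under two-point feedback. Under multi-point feedback it is $\tilde\Theta(m\varepsilon^{-5/2}+\min\{mn\varepsilon^{-3/2},n\varepsilon^{-2}\})$.
\end{itemize}
The upper bounds hold in every dimension.
\end{proposition}

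\section{Conclusion}
We have determined, up to logarithms, how the complexity of~\eqref{eq:problem} depends on the number of constraints, the dimension and the two tolerances. The term that contains the dimension grows linearly in $m$ until $m=\epsilon/\delta$ under multi-point feedback, and then stops growing. Our results assume a feasible starting point and treat the smoothness, noise and gap parameters as constants. The lower bound requires $n\gtrsim\epsilon^{-2}\log(m/\epsilon)$. We have not treated smaller dimensions, or feedback with one or three evaluations per sample.

\clearpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:track}}]
Let $J_0=\lceil\log_2(20/\epsilon)\rceil$, $\alpha=\epsilon/(20(J_0+1))$ and $\nu=\alpha/(8n)$. For pairs $\zeta=(x,p)$ define
\[
\varrho(\zeta,\zeta')=\bar\omega\|x-x'\|+\|p-p'\|_1,
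\]
where $\bar\omega=1$ under multi-point feedback and $\bar\omega=4/\alpha$ under two-point feedback. Then $\|\nabla\cL(\zeta)-\nabla\cL(\zeta')\|\le\varrho(\zeta,\zeta')$.

\emph{Estimators.} For $e$ uniform on the unit sphere, let
\begin{equation}\label{eq:ghat}
\hat g_i(x)=\frac n\nu\big(F_i(x+\nu e,\xi)-F_i(x,\xi)\big)e .
\end{equation}
This vector is within $n\nu/2=\alpha/16$ of $n\langle\nabla F_i(x,\xi),e\rangle e$, which has mean $\nabla f_i(x)$ and second moment at most $n$. Drawing $i\sim p$ and using Lemma~\ref{lem:mom}, we can estimate $\nabla\cL(\zeta)$ to accuracy $\alpha$ with $\cO(\Lambda n/\alpha^2)$ evaluations.

Now suppose $\varrho=\varrho(\zeta,\zeta')<1$. Draw $i$ with probability proportional to $|p_i-p'_i|$, draw $k\sim p'$, and form
\[
\|p-p'\|_1\operatorname{sign}(p_i-p_i')\,\hat g_i(x)+\big(\hat g_k(x)-\hat g_k(x')\big).
\]
The first term is zero if $p=p'$, and the last two terms share $(\xi,e)$. This estimates $\nabla\cL(\zeta)-\nabla\cL(\zeta')$ with bias at most $3\alpha/16$ and second moment at most $2n\varrho^2+\alpha^2$. Under two-point feedback we omit the last two terms, which adds a bias of at most $\|x-x'\|\le\alpha/4$. In both cases Lemma~\ref{lem:mom} gives accuracy $\alpha$ with $\cO(\Lambda(1+n\varrho^2/\alpha^2))$ evaluations. Each estimate fails with conditional probability at most $e^{-\Lambda}$.

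\emph{Procedure.} Store pairs $\zeta^j$ and vectors $v^j$ for $0\le j\le J_0$. At time $t$, let $j$ be the least index with $\varrho(\zeta_t,\zeta^j)\ge2^{-j}$, and take $j=0$ at time $0$. If $j$ exists, perform a \emph{refresh of level $j$}, as follows. If $j=0$, let $v$ be a new estimate of $\nabla\cL(\zeta_t)$. Otherwise let $v$ be $v^{j-1}$ plus an estimate of $\nabla\cL(\zeta_t)-\nabla\cL(\zeta^{j-1})$. Then set $(\zeta^k,v^k)=(\zeta_t,v)$ for all $k\ge j$. In all cases return $v_t=v^{J_0}$.

At most $T$ estimates are made. If all succeed, induction gives $\|v^j-\nabla\cL(\zeta^j)\|\le(j+1)\alpha$. The error of $v_t$ is then at most $(J_0+1)\alpha+2^{-J_0}\le\epsilon/10$.

\emph{Cost.} In a refresh of level $j\ge1$ we have $\varrho(\zeta_t,\zeta^{j-1})<2^{1-j}$. Since $2^{-j}\ge\alpha$, every refresh of level $j$ costs $\cO(\Lambda n4^{-j}/\alpha^2)$. If it occurs at time $t>0$ and $\zeta^j$ was last set at time $s$, then
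\[
4^{-j}\le\min\{1,\varrho(\zeta_s,\zeta_t)\}^2\le2\bar\omega\|x_t-x_s\|+2\|p_t-p_s\|_1^2 .
\]
For fixed $j$ the intervals $(s,t]$ are disjoint. Summing over them and over $j$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phi}}]
Put $\vartheta=\bar r/(r+\bar r)\in[0,1]$. Then $\partial_r\phi=1-4\vartheta^2$ and $\partial_r\chi=1+4\vartheta^2-8\vartheta^3\in[-3,3]$. Also $\chi$ vanishes at $r=0$ and at $r=\bar r$. The remaining claims follow from~\eqref{eq:q} and $\partial\pi_i/\partial a_i=\pi_i/\tau$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{The upper bound}
Let $Z_t=\|q_t\|_1\ge1$. Let $\Sigma_t$ be the sum of $4^{-j}$ over all resets up to time $t$, where $j$ is the index of the anchor reset. We first show that the resets control the quadratic variation.

\begin{lemma}\label{lem:var}
For $t<T$, the quadratic variation of the multipliers up to time $t$ is at most $576(\Sigma_t+1)$.
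\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:var}}]
Fix $r<s\le t$. Let $j$ be the least index reset during $(r,s]$, or $j=J+1$ if there is none. We claim that $\|p_r-p_s\|_1\le24\cdot2^{-j}$. This is trivial for $j=1$.

Let $j\ge2$ and $M=\max\{\|\pi_r\|_1,\|\pi_s\|_1\}$. After Step 5 at either time, anchor $k$ is within $2^{-k}M$ of the current weights. Anchor $j-1$ is the same at both times, so $\|\pi_r-\pi_s\|_1\le4\cdot2^{-j}M$.

Consider the vector $(\chi(\pi_i,\bar\pi^k_i))_i$ and apply Lemma~\ref{lem:phi}. For $k<j$ the anchor is unchanged, so this vector changes by at most $12\cdot2^{-j}M$ in $\ell_1$. For $k\ge j$ it has $\ell_1$ norm at most $3\cdot2^{-j}M$ at both times. By~\eqref{eq:q}, $\|q_r-q_s\|_1\le6\cdot2^{-j}M$. The claim follows from $\|p_r-p_s\|_1\le2\|q_r-q_s\|_1/\max\{Z_r,Z_s\}$ and $\max\{Z_r,Z_s\}\ge M/2$.

Now square the claim and sum it over disjoint intervals. Each reset is used at most once. The intervals with no reset contribute at most $576\,T4^{-J}\le576$.
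\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Note that $\tau\le\epsilon/100$ and $h\le\epsilon\tau/100$.

\emph{The good event.} Write Step 9 as
\[
a_{t+1}-a_t=f(x_{t+1})-f(x_t)+\Delta+\eta_t,
\]
and put $\eta_t=0$ once the algorithm has stopped. Given the past, the coordinates of $\eta_t$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $h^2/S\le\tau^2h/(2\Lambda)$. Call the $1/h$ iterations that start with an execution of Step 3 an \emph{epoch}. Consider the following events.
\begin{itemize}
\item[(E1)] All estimates in Step 3 have error at most $\tau$, and all $v_t$ have error at most $\epsilon/10$.
\item[(E2)] Every sum of the $\eta_t$ over an initial segment of an epoch has sup norm at most $\tau$.
\item[(E3)] For all $t$, $\ \sum_{k<t}\langle q_k,\eta_k\rangle\le1+\frac{\tau^2h}4\sum_{k<t}Z_k^2$.
\end{itemize}
Each of (E1) and (E2) fails with probability at most $2(m+1)Te^{-\Lambda}$; for (E2) this is Azuma's inequality. The process $\exp\big(\Lambda\sum_{k<t}(\langle q_k,\eta_k\rangle-\tau^2hZ_k^2/4)\big)$ is a supermartingale, so by Ville's inequality (E3) fails with probability at most $e^{-\Lambda}$. All three events therefore hold with probability at least $1-\beta$, and we assume them from now on.

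\emph{Value estimates.} Suppose that $a$ has error $e$ at the start of an epoch, with $\|e\|_\infty\le2\tau$. This holds in the first epoch. Let $\tilde e$ be the error of $\tilde a$. After $k$ steps the error of $a$ is $(1-kh)e+kh\tilde e+\sum\eta_t$. Its sup norm is at most $3\tau$, and at most $2\tau$ when $k=1/h$. By induction, at all times
\begin{equation}\label{eq:values}
\|a_t-f(x_t)\|_\infty\le3\tau,\qquad\|\Delta\|_\infty\le3\tau h,\qquad\|a_{t+1}-a_t\|_\infty\le2h .
\end{equation}

\emph{Descent.} Let $W_t$ be the value of $W(a_t)$ after the resets at time $t$, and suppose that iteration $t$ does not stop. On the segment from $a_t$ to $a_{t+1}$ each weight grows by a factor of at most $e^{2h/\tau}\le4/3$. So Lemma~\ref{lem:phi} gives $\partial^2_{a_i}W\le4q_{t,i}/\tau$ there. Since $W$ is separable, its change with the anchors held fixed is at most
\begin{align*}
\langle q_t,a_{t+1}-a_t\rangle+\frac{8Z_th^2}\tau
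&\le Z_t\Big(-\frac{\epsilon h}2+\frac{\epsilon h}{10}+\frac{h^2}2+3\tau h+\frac{8h^2}\tau\Big)+\langle q_t,\eta_t\rangle\\
&\le-\frac{\epsilon h}4Z_t+\langle q_t,\eta_t\rangle .
\end{align*}
When anchor $j$ is reset, $D=\|\pi-\bar\pi^j\|_1$ exceeds $2^{-j}\|\pi\|_1$, and $\|\pi\|_1\ge1$. By Cauchy--Schwarz,
\[
\sum_i\phi(\pi_i,\bar\pi_i^j)\ge\frac{D^2}{2\|\pi\|_1+D}\ge\frac{4^{-j}}3 .
\]
The reset makes this sum zero. Together with (E3), this gives
\begin{equation}\label{eq:descent}
W_t\le W_0+1-\sum_{k<t}\frac{hZ_k}4\big(\epsilon-\tau^2Z_k\big)-\frac{\tau\Sigma_t}{18J}
\end{equation}
for every time $t$ that is reached. We claim that at every such time
\begin{equation}\label{eq:budget}
\tau\|\pi_t\|_1+\frac{\epsilon ht}8+\frac{\tau\Sigma_t}{18J}\le3 .
\end{equation}
Assume this at all times $k<t$. Then $Z_k\le4.5/\tau$, so $\tau^2Z_k\le\epsilon/2$, and the sum in~\eqref{eq:descent} is at least $\epsilon ht/8$. Feasibility of $x_0$ gives $W_0\le f_0(x_0)+4\tau$. Assumption~\ref{as:start} and~\eqref{eq:values} give $W_t\ge f_0(x_0)-1-3\tau+\tau(\|\pi_t\|_1-1)$. Hence the left side of~\eqref{eq:budget} is at most $2+8\tau\le3$, which proves the claim.

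By~\eqref{eq:budget}, the algorithm stops at some $t\le24/(\epsilon h)$, and $\Sigma_t\le54J/\tau$. Lemma~\ref{lem:var} now gives $\cV=\tO(1/\delta)$.

\emph{The output.} Let $t$ be the last iteration. The optimality conditions of Step 7 read $v_t+\mu(x_{t+1}-x_t)+u=0$, where $u\in N_X(x_{t+1})$, $\mu\ge0$, and $\mu=0$ unless $\|x_{t+1}-x_t\|=h$. Thus $\epsilon h/2\ge\langle v_t,x_t-x_{t+1}\rangle\ge\mu h^2$, and $\|v_t+u\|\le\epsilon/2$. The stationarity residual of $(x_{t+1},p_t)$ is therefore at most $\epsilon/2+\epsilon/10+h\le\epsilon$.

Let $\ell=\log(3m/\delta)\ge1$ and $i\in[m]$. By~\eqref{eq:budget}, $a_{t,i}\le\tau\log(3m/\tau)\le7\tau\ell$. If $a_{t,i}\le0$, then $p_{t,i}|a_{t,i}|\le\frac3{2m}|a_{t,i}|e^{a_{t,i}/\tau}\le\tau/m$. Also $|f_i(x_{t+1})-a_{t,i}|\le4\tau$. So the violation and the complementarity residual are both at most $12\tau\ell\le\delta$.

\emph{Cost.} There are $\cO(1/\epsilon)$ epochs and $TS=\cO(\Lambda/(\epsilon\tau^2))$. Hence Steps 3 and 9 cost $\tO(m/(\epsilon\delta^2))$. The path has length at most $Th=\cO(1/\epsilon)$. By Lemma~\ref{lem:track}, tracking $(x_t,p_t)$ costs $\tO(n\epsilon^{-2}(\omega/\epsilon+1/\delta))$. Tracking every gradient separately under multi-point feedback costs $\tO(mn/\epsilon^3)$. In each case the total is $\tO(\mathsf C)$.
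\end{proof}

\subsection{The lower bound}
The notation of this subsection is independent of the previous one. We construct problems that satisfy our assumptions with $1$ replaced by an absolute constant $C_3\ge1$. To obtain Theorem~\ref{thm:lower}, apply the construction to $(C_3\epsilon,C_3\delta)$ and divide all functions by $C_3$. Accordingly, we assume only that $\epsilon$ is small and $\epsilon^2/C_3\le\delta\le\epsilon$. The lower limit on $\delta$ is used only to count evaluations.

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1/4]$, equals $0$ on $[1/2,\infty)$, and is strictly decreasing in between. Let $b=\max|\psi'|\ge4$ and $H(r)=\int_0^r\min\{1,\max\{\sigma,0\}\}\,d\sigma$. Set
\begin{gather*}
c_1=e^{-16}/2,\qquad C_1=2\cdot10^4b^2,\qquad C_2=2000b,\qquad C_0=\max\{11/c_1,2C_2\},\\
\lambda=C_0\epsilon,\qquad N=\lfloor\lambda^{-2}\rfloor,\qquad\theta=C_2(\delta+\lambda^2).
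\end{gather*}
For small $\epsilon$ we have $\theta\le\lambda$. We write $x=(s,y,w,z)$, where $s\in\R$ is the \emph{clock}, $y\in(\R^{d_1})^N$, $w\in\R^d$, and $z\in\R^K$ with $K\in\{1,7\}$. We take $d_1=\lfloor n/(4N)\rfloor$, so that $d\ge n/2$. By the hypothesis on $n$, both $d_1$ and $d$ exceed any prescribed multiple of $\log(mn/\epsilon)$ once $C$ is large.

\paragraph{A chain with a clock.} Each \emph{link} $t\in[N]$ has a unit \emph{target} $\bar y_t\in\R^{d_1}$. The links in a set $\cT\subseteq[N]$ are \emph{locked}, and each has a \emph{key} $u_t\in\R^d$. Put
\[
A_t=\psi(\|y_t-\bar y_t\|),\qquad E_t=e^{-\|y_t-\bar y_t\|^2},\qquad
B_t=\begin{cases}\psi(|s-t|)\,\psi(\|w-u_t\|),&t\in\cT,\\ \psi(|s-t|),&t\notin\cT.\end{cases}
\]
Let $A_t=1$ for $t\le0$ and $A_t=0$ for $t>N$. Let $\mathcal A$ be the piecewise linear interpolant with $\mathcal A(t+\frac12)=A_t$. Define
\[
U(s,y,w)=C_1\int_0^s\big(1-2\mathcal A(\sigma)\big)\,d\sigma+\sum_{t=1}^N\Big[H(\|y_t\|-1)-(A_t+A_{t+1}+A_{t-1}B_t)E_t\Big].
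\]
For $t\in[N]$, the integral is affine in $A_t$ with a coefficient in $[-2,0]$. Each $y_t$ interacts only with its two neighbors and with $(s,w)$, and near any given $s$ only $\cO(1)$ terms vary with $(s,w)$. It follows that $\nabla U$ is $\cO(1)$-Lipschitz, $\|\nabla U\|=\cO(\sqrt N)$ and $\|\nabla_wU\|\le b$. The integral is at least $-N-2$, so $U(0)-\inf U=\cO(N)$.

\begin{lemma}\label{lem:chain}
Suppose that $\|\nabla_yU\|\le c_1$, $|\partial_sU|\le C_1/20$ and $A_N<1$. Then there is $j\in\cT$ such that $|s-j|\le1/8$, $\|w-u_j\|>1/4$, and $\nabla_wU$ is a nonnegative multiple of $w-u_j$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Let $t\in[N]$ have $A_t<1$, so that $r=\|y_t-\bar y_t\|>1/4$. Differentiate $U$ in the direction $(y_t-\bar y_t)/r$ of block $t$. Both $A_t$ and $E_t$ are nonincreasing in this direction and have nonpositive coefficients, so they contribute nonnegative terms. The function $H(\|y_t\|-1)$ is convex and vanishes at $\bar y_t$, so it contributes at least $H(\|y_t\|-1)/r\ge0$.

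If $r\ge4$, this last quantity is at least $3/8>c_1$, which is impossible. So $r\in(1/4,4)$, where $2re^{-r^2}\ge8e^{-16}$. The contribution of $E_t$ then shows that
\begin{equation}\label{eq:local}
A_t<1\quad\Longrightarrow\quad A_t+A_{t+1}+A_{t-1}B_t\le0.1 .
\end{equation}
Let $j$ be the first index with $A_j<1$. By~\eqref{eq:local} and induction, $B_j\le0.1$ and $A_t\le0.1$ for all $t\ge j$.

At most one $B_t$ has a nonzero derivative in $s$, so $C_1|1-2\mathcal A(s)|\le C_1/20+b$. Hence $\mathcal A(s)\in[0.45,0.55]$. But $\mathcal A=1$ to the left of $j-\frac12$, and $\mathcal A\le0.1$ to the right of $j+\frac12$. In between, $\mathcal A(s)=1-(s-j+\frac12)(1-A_j)$. This gives $|s-j|\le1/8$.

Now $\psi(|s-j|)=1$, so $B_j\le0.1$ forces $j\in\cT$ and $\|w-u_j\|>1/4$. Finally, $\nabla_wU=-E_j\nabla_w\psi(\|w-u_j\|)$.
\end{proof}

\paragraph{The constrained problems.} Partition $[m]$ into groups $\cG_1,\dots,\cG_K$, and let
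\begin{equation}\label{eq:hard}
f_0=\lambda^2U\Big(\frac s\lambda,\frac y\lambda,\frac w\lambda\Big)+H(\|w\|)+\sum_{k=1}^KH(z_k+3),\qquad
f_i=g_i(s,w)-z_k\quad(i\in\cG_k).
\end{equation}
The objective is observed without noise. The starting point has $(s,y,w)=0$ and all $z_k=2$. The set $X$ is either $\R^n$ or
\[
\{|s|\le2/\lambda,\ \ \|y_t\|\le5\lambda\ \text{for all }t,\ \ \|w\|\le1,\ \ |z_k|\le3\ \text{for all }k\}.
\]
The Lipschitz, smoothness and gap constants of $f_0$ are $\cO(1)$. The functions $g_i$ will have two properties.
\begin{itemize}
\item[(G1)] Everywhere, $|g_i|\le1$, $\|\nabla_wg_i\|\le4b\lambda$ and $|\partial_sg_i|\le120b^2\lambda$.
\item[(G2)] Each key is a sum $u_t=\sum_ku_{t,k}$ with $\|u_{t,k}\|\le2$. If $t\in\cT$, $|s-\lambda t|\le\lambda/8$ and $\|w\|\le30b\lambda$, then each $i\in\cG_k$ satisfies either $\nabla_wg_i=-\lambda u_{t,k}$ or $g_i\le\max_{l\in\cG_k}g_l-\theta/2$.
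\end{itemize}
Replacing each $z_k$ by $\min\{z_k+K^{-1/2},3\}$, or leaving it fixed if $z_k>3$, either lowers $f_i$ by at least $1/3$ or leaves it at most $-2$. So after division by $C_3$, the problem is $\kappa_0$-regular with $\kappa_0=1/(6C_3)$.

\begin{lemma}\label{lem:end}
Under (G1) and (G2), every $(\epsilon,\delta)$-FJ point of~\eqref{eq:hard} has $\|y_N/\lambda-\bar y_N\|\le1/4$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:end}}]
First let $X=\R^n$. Let $p$ be the multipliers, and put $\bar p_k=\sum_{i\in\cG_k}p_i$. Approximate feasibility gives $z_k\ge-2$, so $\partial_{z_k}f_0=1$ and $|p_0-\bar p_k|\le\epsilon$. Hence $p_0,\bar p_k\ge1/10$. Put $\mu_i=p_i/\bar p_k$ for $i\in\cG_k$. Dividing the stationarity condition by $p_0$ and using $\|\nabla g_i\|=\cO(\lambda)$, we get
\begin{equation}\label{eq:reduced}
\Big\|\nabla_{(s,y,w)}\Big(f_0+\sum_{i=1}^m\mu_ig_i\Big)\Big\|\le11\epsilon\le c_1\lambda .
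\end{equation}
By (G1), the three blocks of~\eqref{eq:reduced} give $\|\nabla_yU\|\le c_1$, $|\partial_sU|\le840b^2+1\le C_1/20$ and $\|w\|\le30b\lambda$.

Suppose the conclusion fails. Then Lemma~\ref{lem:chain} provides $j\in\cT$ at which (G2) applies. A constraint of the second kind in (G2) has $f_i\le\delta-\theta/2\le-\theta/4$. By complementarity, such constraints have total $\mu$-weight at most $40/C_2$. Thus $\|\sum_i\mu_i\nabla_wg_i+\lambda u_j\|\le\lambda/8$. The $w$-block in~\eqref{eq:reduced} is therefore within $\lambda/8$ of $w-\lambda u_j+\lambda\nabla_wU$. By Lemma~\ref{lem:chain} this vector has norm greater than $\lambda/4$, which contradicts~\eqref{eq:reduced}.

For the compact set it suffices to show that FJ points are interior. We still have $z_k\ge-2$. If some $z_k=3$, then $\bar p_k\le\delta$ and $p_0\le\bar p_k+\epsilon\le2\epsilon$. Every group then has weight at most $\max\{\delta,p_0+\epsilon\}$, which contradicts $\|p\|_1=1$. So $z$ is interior and $p_0\ge1/10$ as before. On the boundary of the factor for $s$, $y_t$ or $w$, the outward derivative of $f_0+\sum_i(p_i/p_0)g_i$ is at least $\lambda>10\epsilon$. This is incompatible with stationarity.
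\end{proof}

\paragraph{Three random families.} In each family the targets are uniform on the sphere, and all targets and keys are independent. We specify $G_i$ with $g_i=\E_\xi G_i$, and set $F_i=G_i-z_k$. Let $\rho_r(w)=\psi(\|w\|/r)w$. This map is the identity for $\|w\|\le r/4$. It has norm at most $r/2$, first derivative at most $2b$, and second derivative $\cO(1/r)$.

\medskip\noindent\emph{Family I.} Let $K=1$, $R=\lceil\max\{1/(m\lambda),\theta/\lambda^2\}\rceil$ and $D=\lambda R$. The locked links are the multiples of $R$, and they are assigned to the $m$ constraints cyclically. Let $\cT_i$ be the set assigned to $i$. With independent $u_t,\xi_t\sim\mathcal N(0,I_d/d)$, put
\[
G_i=\sum_{t\in\cT_i}\Big[\theta\,\psi\Big(\frac{|s-\lambda t|}D\Big)+\psi(|s-\lambda t|)\big\langle\xi_t-\lambda u_t,\rho_1(w)\big\rangle\Big].
\]
Because $mD\ge1$, at most one of the inner products occurs at any point. When all keys have norm at most $2$, (G1) follows from $\theta/D\le\lambda$. In the region of (G2), the constraint that owns $t$ has $g_i=\theta-\lambda\langle u_t,w\rangle$, and all others have $|g_i|\le60b\lambda^2$. This proves (G2).

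A call to $F_i$ is \emph{charged} to $t$ if $t\in\cT_i$ and $|s-\lambda t|<1/2$. We have $|\cT|=\Omega(\min\{m/\epsilon,1/\delta\})$.

\medskip\noindent\emph{Family II, for two-point feedback.} Let $K=1$, $\cT=[N]$ and $u_t\sim\mathcal N(0,I_d/d)$. Define
\[
\varphi_t(s,w)=-\lambda\,\psi(|s/\lambda-t|)\,\rho_{120b\lambda}(w),\qquad
\Gamma(s,w)=\Big(\cos s,\ \sin s,\ \arctan(\lambda s),\ \frac w{\sqrt{1+\|w\|^2}}\Big).
\]
With $\xi=(\xi_0,\xi')\sim\mathcal N(0,I_{d+4}/d)$, put $G_i=\sum_t\langle u_t,\varphi_t\rangle+\xi_0+\langle\xi',\Gamma\rangle$ for every $i$. When all keys have norm at most $2$, (G1) and (G2) follow from the properties of $\rho_r$. A constraint call is charged to $t$ if $\varphi_t\ne0$ at one of its two points.

\medskip\noindent\emph{Family III, for $m>1/\epsilon$.} Let $K=7$. Put $M=\lfloor m/7\rfloor$ constraints in each group, and add the remaining ones to $\cG_1$ with $G_i=0$. For the $7M$ main constraints fix unit vectors $e_i\in\R^d$, orthogonal across groups and at distance at least $1$ within a group. Such vectors exist because $d$ exceeds a large multiple of $\log m$.

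The locked links are the multiples of $\lceil1/\lambda\rceil$. For each such $t$ and each $k$, choose $I_{t,k}$ uniformly among the main constraints of $\cG_k$, and let $u_{t,k}=e_{I_{t,k}}$. Put
\[
G_i=-\lambda\langle e_i,\rho_1(w)\rangle+\sum_{t\in\cT}\psi(|s-\lambda t|)\,\xi_{t,i}.
\]
The $\xi_{t,i}\in\{\pm1\}$ are independent coins. They have mean $\theta$ if $i=I_{t,k}$ for some $k$, and mean $0$ otherwise. Property (G1) follows from $\theta\le\lambda$, and (G2) from $60b\lambda^2\le\theta/2$. A constraint call is charged to $t$ if $|s-\lambda t|<1/2$. We have $|\cT|=\Omega(1/\epsilon)$.

\medskip
Families I and III are analyzed under multi-point feedback, which can simulate two-point feedback. Consider an algorithm that makes $Q\le mn/\epsilon^5$ evaluations, with $Q\le m^6$ in Family III. Regard its output as one more queried point. We say that a point \emph{guesses} $u_t$ if $\|w/\lambda-u_t\|<1/2$.

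\begin{lemma}\label{lem:lock}
There is $Q_0$, of order $n/\epsilon^2$ in Families I and II and of order $m/\delta^2$ in Family III, such that the following holds for each $t\in\cT$. The probability that some queried point guesses $u_t$ while at most $Q_0$ calls are charged to $t$ is at most $1/10$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lock}}]
Replace $B_t$ by $0$, and stop the algorithm just before it makes more than $Q_0$ calls charged to $t$. The replacement changes no answer before the first guess of $u_t$. So it suffices to bound the probability of a guess in the modified run. Condition on the targets, the other keys and the internal randomness of the algorithm. Only charged calls now carry information about $u_t$.

\emph{Family I.} A charged call reveals one linear measurement of $\xi_t-\lambda u_t$ for the chosen sample. Orthogonalize it against the earlier measurements of the same vector. Either it is redundant, or it is equivalent to observing $\langle\xi_t-\lambda u_t,e\rangle$ for a unit vector $e$ orthogonal to the earlier directions. Given $u_t$ and the past, this observation has law $\mathcal N(-\lambda\langle u_t,e\rangle,1/d)$. Lemma~\ref{lem:gauss} applies with $Q_0=\lfloor d/(50\lambda^2)\rfloor$.

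\emph{Family II.} Let $\zeta$ and $\zeta'$ be the $(s,w)$ parts of the two points, with $\varphi_t(\zeta)\neq0$. Then $0\le s\le2/\lambda$ and $\|w\|\le1$. Write $\varphi,\Gamma$ and $\varphi',\Gamma'$ for the values of $\varphi_t$ and $\Gamma$ at the two points.

We have $\|\Gamma-\Gamma'\|=\Omega(\min\{\lambda,\|\zeta-\zeta'\|\})$. Indeed, the circle controls $|s-s'|$ when this is at most $1$, the arctangent changes by $\Omega(\lambda)$ otherwise, and the last block controls $\min\{1,\|w-w'\|\}$. The map $\varphi_t$ has norm $\cO(\lambda^2)$ and is $\cO(\lambda)$-Lipschitz. Hence
\begin{equation}\label{eq:helix}
\|\varphi-\varphi'\|\le\cO(\lambda)\,\|\Gamma-\Gamma'\| .
\end{equation}
Subtract the known terms from the two answers, and call the results $Y$ and $Y'$. First reveal $Y-Y'$. It measures $\langle u_t,\varphi-\varphi'\rangle$ with noise variance $\|\Gamma-\Gamma'\|^2/d$. Then reveal $Y$. Given $Y-Y'$, it measures
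\[
\big\langle u_t,\varphi-\varsigma(\varphi-\varphi')\big\rangle,\qquad \varsigma=\frac{\langle\Gamma,\Gamma-\Gamma'\rangle}{\|\Gamma-\Gamma'\|^2},
\]
with noise variance at least $1/d$, because of $\xi_0$. If $\zeta=\zeta'$, omit the first observation and take $\varsigma=0$. By~\eqref{eq:helix} and the boundedness of $\Gamma$, each observation adds $\cO(\lambda^2)$ to the sum in Lemma~\ref{lem:gauss}. That lemma applies with $Q_0$ a small multiple of $d/\lambda^2$.

\emph{Family III.} A charged call reveals at most one new coin of link $t$. Let $P_I$ be the law of the transcript given $I=(I_{t,k})_k$, and let $P_0$ be its law when all coins of link $t$ are fair. Distinct possible keys are at distance at least $1$, so a point guesses at most one of them. Under $P_0$, the probability of a guess, averaged over $I$, is thus at most $(Q+1)/M^7\le1/100$.

The Kullback--Leibler divergence from a fair coin to a coin of mean $\theta$ is at most $\theta^2$. By the chain rule, the average of $\mathrm{KL}(P_0\|P_I)$ over $I$ is at most $\theta^2Q_0/M$. Take $Q_0=\lfloor M/(100\theta^2)\rfloor$. Pinsker's inequality bounds the probability of a guess by $1/100+\sqrt{1/200}<1/10$.
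\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Say that a point \emph{hits} $t$ if $\|y_t/\lambda-\bar y_t\|<1/2$, and that every point hits $0$. Say that it \emph{opens} $t$ if it hits $t-1$ and, when $t\in\cT$, also guesses $u_t$.

\emph{Links are passed in order.} We claim that, except with probability $N(Q+1)e^{-3d_1/8}$, every hit on a link is preceded by an earlier call that opens that link. Consider the first call at which this fails, say for link $t$. No earlier point opens $t$. By minimality, no earlier point hits $t$. Hence no earlier point opens $t+1$, and none hits $t+1$.

At all earlier points we therefore have $A_t=A_{t+1}=A_{t-1}B_t=0$. The earlier answers are then unchanged if $A_t$ and $E_t$ are replaced by $0$ in $U$. With this replacement, the queried points are independent of $\bar y_t$. A fixed point hits $t$ only if $\bar y_t$ lies in a given cap of angular radius $\pi/6$, which has measure at most $e^{-3d_1/8}$. A union bound over points and links proves the claim.

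\emph{Counting.} Outside this exceptional event, an output that hits $N$ implies that every key has been guessed. There are at most $Q$ charges in total. If $Q\le|\cT|Q_0/2$, at least half of the locked links receive at most $Q_0$ charges. By Lemma~\ref{lem:lock} and Markov's inequality, all keys are guessed with probability at most $1/5$. So the output hits $N$ with probability at most $1/4$.

\emph{Truncation.} In Families I and II, replace each Gaussian noise vector by $0$ when its norm exceeds $2$. By symmetry this does not change the means. The probability that an answer changes, or that some Gaussian key has norm greater than $2$, is at most $N(Q+1)e^{-\Omega(d)}$. When these keys have norm at most $2$, the truncated sample functions are $\cO(1)$-Lipschitz, have $\cO(1)$-Lipschitz gradients and have bounded noise. The same is true in Family III. Hence some valid problem in the family has probability at most $1/3$ of an output that hits $N$. By Lemma~\ref{lem:end}, every point within distance $\epsilon$ of an FJ point hits $N$.

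\emph{The bounds.} The quantity $|\cT|Q_0$ is $\Omega(n\epsilon^{-3}\min\{m,\epsilon/\delta\})$ in Family I, $\Omega(n/\epsilon^4)$ in Family II, and $\Omega(m/(\epsilon\delta^2))$ in Family III. For small $c$, a budget of $c$ times any of these expressions satisfies the restrictions on $Q$ made above. Family III requires $m>1/\epsilon$. If $m\le1/\epsilon$, then $n\ge\epsilon^{-2}$ and $\delta=\Omega(\epsilon^2)$ show that the bound from Family I is already $\Omega(m/(\epsilon\delta^2))$. Taking the largest applicable bound completes the proof.
\end{proof}

\subsection{KKT points}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:kkt}}]
(a) The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $\epsilon'=\kappa\epsilon/8$ and $\delta'=\kappa\delta/8$. Run Algorithm~\ref{alg} with these tolerances on the constraints $f_i+\delta'$, for which $x_0$ is feasible. The output $(x,p)$ has $f_i(x)\le0$ for $i\in[m]$ and $\sum_{i\ge1}p_i|f_i(x)|\le2\delta'$. With $x'$ from Definition~\ref{def:reg},
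\[
-\kappa(1-p_0)\ge\sum_{i=1}^mp_i\big(f_i(x)+\langle\nabla f_i(x),x'-x\rangle\big)\ge-2\delta'-\epsilon'-p_0 .
\]
Hence $p_0\ge\kappa/4$, and $p/p_0$ certifies an $(\epsilon,\delta)$-KKT point.

(b) For the upper bound, use the method of (a) with $\epsilon^2=\delta=\varepsilon/2$, and take $\beta$ to be a small multiple of $\kappa^2\varepsilon^2$. On success let $\bar x=\hat x$. On failure let $\bar x=x_0$ and $p=(1,0,\dots,0)$. The residual is then at most $1$, and the last iterate is within $\cO(1/(\kappa\epsilon))$ of $x_0$. This gives~\eqref{eq:NB}.

Conversely, suppose~\eqref{eq:NB} holds. By Markov's inequality, with probability at least $1/2$ all three quantities are at most $6\varepsilon$. Theorem~\ref{thm:lower} then applies with $\epsilon^2=\delta=6\varepsilon$.
\end{proof}

\section{Auxiliary results}
The following two facts are standard.

\begin{lemma}[Median of means; see \citealp{HS}]\label{lem:mom}
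Let $Y$ be a random vector with $\E\|Y-\E Y\|^2\le\sigma^2$, and let $\alpha>0$ and $\Lambda\ge1$. From $\cO(\Lambda(1+\sigma^2/\alpha^2))$ independent copies of $Y$, one can compute a vector that is within $\alpha$ of $\E Y$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $d\ge70$ and $u\sim\mathcal N(0,I_d/d)$. Suppose that finitely many observations are made in sequence. Given $u$ and the past, the $k$th has law $\mathcal N(\langle a_k,u\rangle+c_k,\sigma_k^2)$, where $a_k,c_k,\sigma_k$ are determined by the past. Assume that always
\[
\sum_k\frac{\|a_k\|^2}{d\sigma_k^2}\le\frac d{50}.
\]
Then a list of at most $e^{d/10}$ points, computed from the observations, contains a point within $1/2$ of $u$ with probability at most $1/10$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
The posterior of $u$ is always Gaussian with covariance at most $I_d/d$. So observation $k$ carries conditional information at most $\|a_k\|^2/(2d\sigma_k^2)$, and the total mutual information is at most $d/100$.

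By Anderson's inequality and a Chernoff bound, a fixed ball of radius $1/2$ contains $u$ with probability at most $\mathbb P(\chi_d^2\le d/4)\le e^{-0.3d}$. If the list were independent of $u$, it would thus succeed with probability at most $e^{-d/5}$. The data processing inequality bounds the true probability of success by $(d/100+\log2)/(d/5)\le1/10$.
\end{proof}

\end{document}
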